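# Exact Incentive Selection for Hierarchical Convex MPC with Heterogeneous Lower-Level Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hierarchical model predictive control (MPC) in which a bilevel controller (BiMPC) steers the average input of many lower-level controllers (LoMPCs) through one shared linear-convex incentive. Thirugnanam and Sreenath showed that, if the LoMPC costs differ only by linear terms, a target average is reached up to an error proportional to those terms. We remove this error and allow arbitrary strongly convex costs on a common feasible set. Every target in the relative interior of that set is reached exactly, for every such population, if and only if the incentive satisfies a separation condition that their theorem already assumes. For polyhedral sets and locally Lipschitz costs, boundary targets are reached too, and the BiMPC attains the team optimum. Given a bound on the cost of the target to the LoMPCs, accuracy $\epsilon$ in dimension $n$ takes $O(n\log(1/\epsilon))$ queries of the average input. For incentives with locally Lipschitz derivative and a locally strongly convex member, and for interior targets, incentives of size $O(\epsilon^{-1/3})$ suffice. For deterministic algorithms this exponent is sharp: with any smaller one, a certain quadratic incentive requires $\epsilon^{-\Omega(n)}$ queries. For $n\ge2$, we also characterize the incentives that remain exact when the feasible sets differ.

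**Index Terms:** Model predictive control, incentive Stackelberg games, nonlinear pricing, convex analysis, query complexity.

## I. Introduction

A coordinator of many self-interested subsystems often cannot assign their inputs. It can only publish a payment rule and observe the response. In hierarchical MPC, each subsystem responds by solving a convex problem (LoMPC), and the coordinator solves a bilevel problem (BiMPC) that anticipates these responses. This is an incentive Stackelberg game. Its benchmark is the team optimum, the cost that the coordinator would obtain by dictating all inputs. In this paper, we determine when one payment rule, shared by subsystems with different private costs, attains that benchmark, and how many queries are needed to find the rule.

### A. Related Work

*1) Hierarchical MPC:* Bilevel MPC is studied in [2], [3]. The closest work is by Thirugnanam and Sreenath [1], whose model we use. They consider linear-convex incentives $\langle\lambda,\phi(w)\rangle$, which are linear in the parameter $\lambda$ and convex in the input $w$. Their main result [1, Thm. 4] treats LoMPC costs $g+\langle\theta^i,\cdot\rangle$, with $g$ being $m$-strongly convex and $\|\theta^i\|\le\bar\theta$. It guarantees an error of at most $\bar\theta/m$ and tightens the BiMPC constraints by that amount. Their iterative method is shown to converge for one LoMPC, provided that its iterates stay bounded [1, Thm. 3].

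*2) Incentive Stackelberg Games:* Incentive controllability is a classical notion [4]. Recent methods steer agents with unknown costs by giving each agent its own linear incentive [5]. Common convex price rules are used in [6] to implement particular welfare optima. In our setting, the family of rules is prescribed and the target is arbitrary.

*3) Linear Pricing:* For linear prices, exact control of an average follows from Lagrangian duality [7], and we claim no novelty for that case. Roth, Ullman, and Wu [8] learn such prices from the responses of one buyer. Roth, Slivkins, Ullman, and Wu [9] treat heterogeneous populations. The duality argument does not transfer directly to a nonlinear $\phi$, since $\lambda$ then prices the average of $\phi(w^i)$ instead of the average of $w^i$.

*4) Query Complexity:* Our upper bounds use regularization [10] and cutting planes for monotone operators [11]. Our lower bound is a reduction from the fixed-point lower bound of Hirsch, Papadimitriou, and Vavasis [12], which was sharpened in [13].

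### B. Contributions

All results concern strongly convex LoMPC costs.

(a) For a common feasible set, we show that the separation condition of [1] is necessary and sufficient for exact control on the relative interior of that set (Thm. 1). The error $\bar\theta/m$ in [1, Thm. 4] can thus be replaced by any $\epsilon>0$. It can be replaced by zero for relatively interior targets, and for polyhedral sets with locally Lipschitz costs (Thm. 2). No parametric form is assumed for the costs.

(b) For targets that are feasible for every LoMPC, we give two methods that observe only the average input (Thms. 3 and 4). We also remove the boundedness hypothesis from [1, Thm. 3].

(c) For $n\ge2$, we show that exact control with arbitrary individual feasible sets holds if and only if every linear price is a limit of available incentives, up to constants (Thm. 5).

(d) For regular incentives (Def. 3) and interior targets, we identify $\epsilon^{-1/3}$ as the worst-case incentive size needed for deterministic search with logarithmically many queries (Thm. 6).

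### C. Paper Structure

Sec. II collects background and states the problem. Sec. III proves exact controllability, and Sec. IV gives the iterative methods. Secs. V and VI treat state constraints and bounded incentives. Sec. VII returns to electric vehicle (EV) charging, and Sec. VIII concludes. Longer proofs are in the Appendix.

### D. Notations

We use orthonormal coordinates and the Euclidean norm. $\mathbb B_R$ is the closed ball of radius $R$ at the origin. $\mathcal I_{\mathcal C}$ is the convex indicator of a set $\mathcal C$, and $\operatorname{relint}\mathcal C$ is its relative interior. We write $\operatorname{avg}_i=\frac1M\sum_{i=1}^M$, also for Minkowski sums of sets. $D\phi$ is the Jacobian of $\phi$, and $\mathcal K^*$ is the dual of a cone $\mathcal K$.

## II. Background and Problem Formulation

### A. Convex Analysis and Fixed Points

*1) Strong Convexity:* A closed proper $m$-strongly convex function $h$ has a unique minimizer $w_h$, and
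$$h(w)\ge h(w_h)+\tfrac m2\|w-w_h\|^2\quad\forall w.\tag{1}$$
Let $T,T'$ be differentiable convex functions, and let $w,w'$ minimize $h+T$ and $h+T'$. Since $\nabla T'(w)-\nabla T(w)\in\partial(h+T')(w)$, strong monotonicity of the subdifferential gives
$$m\|w-w'\|^2\le\langle\nabla T'(w)-\nabla T(w),\,w-w'\rangle.\tag{2}$$

*2) Fixed Points:* We use a standard corollary of Brouwer's theorem and a lower bound on computing fixed points.

**Proposition 1.** [14, Sec. 9.1] *Let $V\subset\mathbb R^n$ be a subspace. If $A:V\cap\mathbb B_R\to V$ is continuous and $\langle A(v),v\rangle\ge0$ whenever $\|v\|=R$, then $A$ has a zero.*

**Proposition 2.** [12] *For each $d\ge3$ there are $L_0,c_0>0$ such that the following holds for all small $\zeta>0$. Suppose that a deterministic algorithm finds a point $q$ with $\|q-\Gamma(q)\|\le\zeta$ for every $L_0$-Lipschitz map $\Gamma:[-1,1]^d\to[-1,1]^d$, using evaluations of $\Gamma$. Then it makes at least $c_0\zeta^{-(d-2)}$ evaluations in the worst case.*

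### B. Motivating Example

A system operator plans generation for a fleet of EVs and publishes one tariff. Each EV balances its bill against battery wear and its need for charge. The operator's cost and storage limits depend only on the average charging profile. Any error in that average must be covered by reserve storage, so the operator wants to eliminate it.

### C. Hierarchical MPC Formulation

We use the reduced formulation of [1, Sec. II-C], with a fixed initial state. The upper-level input sequence is $u$. LoMPC $i\in\{1,\dots,M\}$ chooses an input sequence $w^i\in\mathbb R^n$ at cost $g^i(w^i;u)$. The BiMPC cost $f(u,w)$ depends on $w=\operatorname{avg}_i w^i$. Linear dynamics and convex constraints enter these costs as indicators. Accordingly, $\operatorname{dom}f$ and $\{(u,w):w\in\operatorname{dom}g^i(\cdot;u)\}$ are convex, and $f$ is continuous on its domain. The function $f$ need not be convex. We consider only those $u$ for which all LoMPCs are feasible.

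**Assumption 1.** (LoMPC costs) Each $g^i(\cdot;u)$ is closed, proper, and $m$-strongly convex.

**Assumption 2.** (Common feasible set) $\operatorname{dom}g^i(\cdot;u)=\mathcal W(u)$ for all $i$.

Both follow from the hypotheses of [1, Thm. 4]. We call $(g^1,\dots,g^M)$ a *population* and omit $u$ when it is fixed.

**Definition 1.** (Linear-convex incentive [1]) Let $\mathcal K\subset\mathbb R^r$ be a closed convex cone. A continuously differentiable map $\phi:\mathbb R^n\to\mathbb R^r$ defines a linear-convex incentive if $\Phi_\lambda:=\langle\lambda,\phi(\cdot)\rangle$ is convex for every $\lambda\in\mathcal K^*$.

The responses to $\lambda\in\mathcal K^*$ are
$$w^i(u,\lambda)=\operatorname*{argmin}_w\,\bigl(g^i(w;u)+\Phi_\lambda(w)\bigr),\qquad \bar w(u,\lambda)=\operatorname{avg}_i w^i(u,\lambda).\tag{3}$$
By (2), they are continuous in $\lambda$. A *query* reveals $\bar w(u,\lambda)$. The incentive BiMPC is
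$$\inf_{u,\ \lambda\in\mathcal K^*} f\bigl(u,\bar w(u,\lambda)\bigr).\tag{4}$$
Under Assumption 2, we compare it with the single-level problem with margin $\epsilon\ge0$,
$$\inf_{u,\hat w}\ f(u,\hat w)\quad\text{s.t.}\quad \hat w\in\mathcal W(u),\quad \{u\}\times(\hat w+\mathbb B_\epsilon)\subset\operatorname{dom}f.\tag{5}$$
For $\epsilon=\bar\theta/m$, this is the robust BiMPC of [1]. For $\epsilon=0$, it is the *team problem*, whose value $f^*$ is a lower bound for (4).

## III. Exact Incentive Controllability

In this section, we show that any incentive satisfying the condition of [1] can imitate a linear price up to a one-sided remainder. We then use this to reach targets exactly.

### A. Separating Incentives

**Definition 2.** (Separating incentive) The incentive is *separating* if $\phi(w^2)-\phi(w^1)\in\mathcal K$ implies $w^1=w^2$.

This is the first half of [1, Assumption 3]. The next lemma shows that it implies the second half, which asks that $-D\phi(w)^\top\mathcal K^*$ meet the nonempty set $\partial g(w)$.

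**Lemma 1.** (Attainable gradients) *The incentive is separating if and only if*
$$D\phi(w)^\top\mathcal K^*=\mathbb R^n\quad\forall w\in\mathbb R^n.\tag{6}$$

*Proof.* If the convex cone $D\phi(w)^\top\mathcal K^*$ is not $\mathbb R^n$, it lies in a half-space $\{\langle\cdot,d\rangle\ge0\}$ with $d\ne0$. Convexity then gives $\Phi_\lambda(w+d)\ge\Phi_\lambda(w)$ for all $\lambda\in\mathcal K^*$. Hence $\phi(w+d)-\phi(w)\in\mathcal K^{**}=\mathcal K$, and the incentive is not separating.

Conversely, assume (6) and $\phi(w^2)-\phi(w^1)\in\mathcal K$. Choose $\lambda\in\mathcal K^*$ with $\nabla\Phi_\lambda(w^2)=w^1-w^2$. Then $0\ge\Phi_\lambda(w^1)-\Phi_\lambda(w^2)\ge\|w^1-w^2\|^2$. ∎

Fix a separating incentive and a target $\hat w$. Choose $\mu_j^\pm\in\mathcal K^*$ with $D\phi(\hat w)^\top\mu_j^\pm=\pm e_j$, where $e_j$ is the $j$-th unit vector, and define
$$\Lambda(v)=\sum_{j=1}^n\bigl(\max\{v_j,0\}\mu_j^++\max\{-v_j,0\}\mu_j^-\bigr),\qquad \mu^0=\sum_{j=1}^n(\mu_j^++\mu_j^-).\tag{7}$$
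The map $\Lambda:\mathbb R^n\to\mathcal K^*$ is Lipschitz, with a constant $L_\Lambda$, and does not depend on the LoMPC costs.

Whenever a proof uses this map, we translate coordinates so that $\hat w=0$ and subtract a constant so that $\phi(0)=0$. The functions $E_j^\pm(w)=\Phi_{\mu_j^\pm}(w)\mp w_j$ are then convex, with zero value and gradient at $0$. They are therefore nonnegative, and their sum is $\Psi:=\Phi_{\mu^0}$. Consequently,
$$\Phi_{\Lambda(v)}(w)=\langle v,w\rangle+E_v(w),\qquad 0\le E_v\le\|v\|\Psi,\qquad \Psi(w)=o(\|w\|)\ \text{ as } w\to0,\tag{8}$$
where $E_v$ is convex and continuously differentiable.

### B. Exact BiMPC Formulation

We call a target $\hat w$ *attainable* if $\bar w(\lambda)=\hat w$ for some $\lambda\in\mathcal K^*$. The following is our main result.

**Theorem 1.** (Exact incentive controllability) *The following are equivalent:*

1. *The incentive is separating.*
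2. *For every population satisfying Assumptions 1 and 2, every $\hat w\in\operatorname{relint}\mathcal W$ is attainable.*

*If these hold, $\mathcal W$ is a polyhedron, and each $g^i$ is Lipschitz on bounded subsets of $\mathcal W$, then every $\hat w\in\mathcal W$ is attainable.*

*Proof.* Assume 2). Given $\hat w$ and $v$, take $M=1$ and $g^1(w)=\frac m2\|w-\hat w\|^2-\langle v,w\rangle$. An incentive attaining $\hat w$ satisfies $\nabla\Phi_\lambda(\hat w)=v$. So (6) holds, which gives 1).

Assume 1), and let $\hat w=0\in\operatorname{relint}\mathcal W$. Let $V$ be the span of $\mathcal W$. The case $V=\{0\}$ is trivial. Otherwise, by (8), there is $\delta>0$ such that $V\cap\mathbb B_\delta\subset\operatorname{relint}\mathcal W$ and $\Psi\le\delta/2$ on $\mathbb B_\delta$. A convex function is continuous on the relative interior of its domain, so
$$H_\delta:=\max_{z\in V\cap\mathbb B_\delta}\operatorname{avg}_i\bigl(g^i(z)-\min g^i\bigr)\in(0,\infty).$$
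For $v\in V\setminus\{0\}$, put $w^i=w^i(\Lambda(v))$ and $z=-\delta v/\|v\|$. Optimality of $w^i$ and the two bounds on $E_v$ give
$$\min g^i+\langle v,w^i\rangle\le g^i(w^i)+\Phi_{\Lambda(v)}(w^i)\le g^i(z)+\Phi_{\Lambda(v)}(z)\le g^i(z)-\tfrac\delta2\|v\|.$$
Averaging yields $\langle v,\bar w(\Lambda(v))\rangle\le H_\delta-\delta\|v\|/2$. The map $v\mapsto-\bar w(\Lambda(v))$ is continuous and takes values in $V$. By Prop. 1, there is $v$ with
$$\bar w(\Lambda(v))=\hat w,\qquad\|v\|\le2H_\delta/\delta.\tag{9}$$
This proves 2). Boundary points of a polyhedron are treated in Appendix A. ∎

The bound (9) involves the population only through an average, so it has no explicit dependence on $M$.

**Remark 1.** (Curved boundaries) Some restriction on boundary targets is necessary. Let $n=2$, $\hat w=(1,0)$, and $g^{1,2}(w)=\frac m2\|w\|^2\pm w_2+\mathcal I_{\mathbb B_1}(w)$. Since $\hat w$ is an extreme point, both LoMPCs would have to choose it. This requires $\partial\Phi_\lambda/\partial w_2(\hat w)$ to equal both $-1$ and $1$.

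**Theorem 2.** (Exact BiMPC formulation) *Let the incentive be separating, and let Assumptions 1 and 2 hold.*

1. *For every $\epsilon>0$ and every feasible point $(u,\hat w)$ of (5), some $\lambda\in\mathcal K^*$ satisfies $\|\bar w(u,\lambda)-\hat w\|\le\epsilon$ and $(u,\bar w(u,\lambda))\in\operatorname{dom}f$.*
2. *Let $(u^*,\hat w^*)$ solve the team problem. Suppose that $\hat w^*\in\operatorname{relint}\mathcal W(u^*)$, or that the polyhedral and Lipschitz conditions of Thm. 1 hold at $u^*$. Then $\bar w(u^*,\lambda^*)=\hat w^*$ for some $\lambda^*\in\mathcal K^*$, and $(u^*,\lambda^*)$ is a global solution of (4).*
3. *If (5) is feasible for some $\epsilon>0$, then the value of (4) is $f^*$.*

*Proof.* Part 1) follows from Thm. 1 because $\operatorname{relint}\mathcal W(u)$ is dense in $\mathcal W(u)$. Part 2) follows from Thm. 1 because $f^*$ is a lower bound for (4).

For 3), let $(u^0,w^0)$ be feasible with margin $\epsilon>0$, and let $(u,w)$ be feasible for the team problem. By convexity, $(u_s,w_s)=(1-s)(u,w)+s(u^0,w^0)$ is feasible with margin $s\epsilon$ for $s\in(0,1]$. By 1), there is an attainable $w_s'$ within $s\epsilon$ of $w_s$ with $(u_s,w'_s)\in\operatorname{dom}f$. Continuity gives $f(u_s,w_s')\to f(u,w)$ as $s\to0$. ∎

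In summary, under the conditions of Thm. 2, differences between the LoMPC costs do not raise the optimal cost of the BiMPC. The proof is not constructive, so we turn next to computation.

## IV. Iterative Methods for Optimal Incentives

In this section, the incentive is separating, Assumption 1 holds, and $\hat w\in\bigcap_i\operatorname{dom}g^i$. Assumption 2 is not needed, and $\hat w$ may be a boundary point. The average cost of the target to the LoMPCs is
$$H=\operatorname{avg}_i\bigl(g^i(\hat w)-\min g^i\bigr).$$

### A. Accumulating Incentives

The first method only adds elements of $\mathcal K^*$ to the current incentive, so that every remainder in (8) has the same sign.

**Theorem 3.** (Iterative method for multiple LoMPCs) *Under the hypotheses of this section, let $\lambda^{(0)}=0$ and*
$$w^{(k)}=\bar w(\lambda^{(k)}),\qquad\lambda^{(k+1)}=\lambda^{(k)}+\Lambda\bigl(m(w^{(k)}-\hat w)\bigr).\tag{10}$$
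*Then $\sum_{k\ge0}\|w^{(k)}-\hat w\|^2\le2H/m$, and in particular $w^{(k)}\to\hat w$. The first $k$ with $\|w^{(k)}-\hat w\|\le\epsilon$ satisfies $k\le2H/(m\epsilon^2)$ and $\|\lambda^{(k)}\|\le2L_\Lambda H/\epsilon$.*

*Proof.* Take $\hat w=0$ and define the dual function $\bar g^*(\lambda)=\operatorname{avg}_i\min(g^i+\Phi_\lambda)$. Evaluating at $w=0$ gives $\bar g^*(\lambda)\le\bar g^*(0)+H$. Put $w^i=w^i(\lambda)$. By (1) and (8), for every $w$,
$$\begin{aligned}(g^i+\Phi_{\lambda+\Lambda(v)})(w)&\ge\min(g^i+\Phi_\lambda)+\tfrac m2\|w-w^i\|^2+\langle v,w\rangle\\&\ge\min(g^i+\Phi_\lambda)+\langle v,w^i\rangle-\tfrac1{2m}\|v\|^2.\end{aligned}$$
With $\lambda=\lambda^{(k)}$ and $v=mw^{(k)}$, this gives $\bar g^*(\lambda^{(k+1)})\ge\bar g^*(\lambda^{(k)})+\frac m2\|w^{(k)}\|^2$. Summing proves the first claim and the bound on $k$. For $j<k$, we have $\|w^{(j)}\|\le\|w^{(j)}\|^2/\epsilon$. Hence $\|\lambda^{(k)}\|\le L_\Lambda m\sum_{j<k}\|w^{(j)}\|\le2L_\Lambda H/\epsilon$. ∎

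For $\phi(w)=w$, (10) is ordinary dual gradient ascent.

**Remark 2.** (The iteration of [1]) The boundedness hypothesis in [1, Thm. 3] is unnecessary. There $M=1$, and each step maximizes
$$\langle\lambda-\lambda^{(k)},\phi(w^{(k)})\rangle-\tfrac1{2m}\|D\phi(w^{(k)})^\top(\lambda-\lambda^{(k)})\|^2-\epsilon^{(k)}\|\lambda-\lambda^{(k)}\|^2$$
over $\lambda\in\mathcal K^*$, with bounded weights $\epsilon^{(k)}>0$. By [1, Lem. 2], $\bar g^*$ increases by at least this maximum, which is nonnegative. So (1) gives $\frac m2\|w^{(k)}\|^2\le g^1(0)-\bar g^*(\lambda^{(0)})$, and $D\phi(w^{(k)})$ is bounded. By (8), the trial point $\lambda^{(k)}+t\Lambda(w^{(k)})$ has value at least $(t-Ct^2)\|w^{(k)}\|^2$, with $C>0$ independent of $k$. Taking $t=1/(2C)$ shows that $\sum_k\|w^{(k)}\|^2<\infty$.

### B. Logarithmically Many Queries

The second method adds a large fixed offset to every incentive. The offset pushes the responses to where $E_v$ is small, so that the average response becomes almost monotone in $v$.

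> **Algorithm 1:** Cutting-plane incentive solver
>
> *Input:* target $\hat w$, tolerance $\epsilon$, radius $R$, offset $\mu\in\mathcal K^*$.
> 1. Set $\tau=\epsilon/(8R)$ and $\mathcal Q=\mathbb B_{2R}$.
> 2. Let $v$ be the centroid of $\mathcal Q$. Query $F(v):=\bar w(\mu+\Lambda(v))-\hat w$.
> 3. If $\|F(v)\|\le\epsilon$, return $\mu+\Lambda(v)$.
> 4. Replace $\mathcal Q$ by $\{v'\in\mathcal Q:\langle\tau v-F(v),v'-v\rangle\le0\}$ and go to step 2.

**Lemma 2.** (Termination) *Let $\kappa\ge1$. Let $A:\mathbb B_{2R}\to\mathbb R^n$ be $(\tau/2)$-strongly monotone and $\kappa\tau$-Lipschitz, with $\langle A(v),v\rangle\ge0$ for $\|v\|=R$. If*
$$\|\tau v-F(v)-A(v)\|\le\epsilon/(8\kappa^2)\quad\forall v\in\mathbb B_{2R},\tag{11}$$
*then Alg. 1 stops after at most $1+3n\ln(2\kappa^2)$ queries.*

*Proof.* By Prop. 1, $A$ has a zero $v^*\in\mathbb B_R$. Suppose that $\|F(v)\|>\epsilon$, and put $a=\tau v-F(v)$. Then $\|a\|>3\epsilon/4=6R\tau$. So the error in (11) is at most $\|a\|/(6\kappa^2)$, and $\|A(v)\|\ge5\|a\|/6$. Since $\|A(v)\|/(\kappa\tau)\le\|v-v^*\|\le3R$,
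$$\langle a,v-v^*\rangle\ge\frac{\|A(v)\|^2}{2\kappa^2\tau}-\frac{R\|a\|}{2\kappa^2}\ge\frac{R\|a\|}{\kappa^2}.$$
Thus every cut retains the ball $v^*+\mathbb B_{R/\kappa^2}\subset\mathbb B_{2R}$. A cut through the centroid retains at most a fraction $1-1/e$ of the volume [15]. The number $k$ of cuts therefore satisfies $(1-1/e)^k\ge(2\kappa^2)^{-n}$, so $k\le3n\ln(2\kappa^2)$. ∎

**Theorem 4.** (Logarithmic query bound) *Under the hypotheses of this section, let a positive bound $\bar H\ge H$ be known, and put $\kappa=1+64\bar H/(m\epsilon^2)$. Run Alg. 1 with*
$$R=\frac{8\bar H}\epsilon,\qquad\mu=\rho\mu^0,\qquad\rho=\frac{256\kappa^4R(\bar H+2R^2/m)}{m\epsilon^2}.$$
*It returns $\lambda\in\mathcal K^*$ with $\|\bar w(\lambda)-\hat w\|\le\epsilon$ after at most $1+3n\ln(2\kappa^2)$ queries.*

*Proof.* See Appendix B. ∎

Both query bounds are independent of $M$, $r$, and $\phi$. However, the bounds on the computed incentives grow as $\epsilon\to0$, whereas (9) gives an exact incentive of fixed size. Sec. VI shows that a fast method cannot in general avoid such growth.

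## V. Lower-Level MPCs with State Constraints

State constraints make the feasible set of a LoMPC depend on its initial state, and [1] excludes them for multiple LoMPCs. In this section, we drop Assumption 2. The natural set of targets is then $\operatorname{avg}_i\operatorname{dom}g^i$.

Let $\mathcal S=\{\Phi_\lambda-\Phi_\lambda(0):\lambda\in\mathbb R^r\}$, a function space of dimension at most $r$. Let $\mathcal C$ be the closure in $\mathcal S$ of $\{\Phi_\lambda-\Phi_\lambda(0):\lambda\in\mathcal K^*\}$.

**Theorem 5.** (Individual feasible sets) *For $n\ge2$, the following are equivalent:*

1. *For every population satisfying Assumption 1, every point of $\operatorname{relint}(\operatorname{avg}_i\operatorname{dom}g^i)$ is attainable.*
2. *$\mathcal C$ contains every linear function on $\mathbb R^n$.*

*Proof.* See Appendix C. ∎

Sufficiency is a perturbation of the classical result for linear prices. The main content is necessity. Its proof uses only one-step integrators with the same cost and terminal constraint, which differ in their initial states. Thus any separating incentive can cope with different costs, but arbitrary differences in the constraints require linear prices, at least in the limit.

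## VI. Bounded Incentives

In this section, we ask how large a budget $\|\lambda\|\le P$ is needed for a fast search.

**Definition 3.** (Regular incentive) The incentive is *regular* on $\hat w+\mathbb B_\delta$ if it is separating, $D\phi$ is Lipschitz on this ball, and some $\Phi_\lambda$ with $\lambda\in\mathcal K^*$ is strongly convex on it.

For $G>0$, let $\mathcal P(G,\delta)$ be the set of populations that satisfy Assumptions 1 and 2 and whose costs are finite and $G$-Lipschitz on $\hat w+\mathbb B_\delta$.

**Theorem 6.** (Cube-root threshold)

1. *Let the incentive be regular on $\hat w+\mathbb B_\delta$. There is a constant $C$, depending only on $(\phi,\mathcal K,\hat w,G,\delta)$, with the following property. For each $\epsilon\le1/C$, one can choose $R$ and $\mu$ so that, on every population in $\mathcal P(G,\delta)$, Alg. 1 stops after at most $1+6n\ln(C/\epsilon)$ queries, all of norm at most $C\epsilon^{-1/3}$.*
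2. *Let $n\ge9$ be odd, $\hat w=0$, and $m=\delta=1$. There are a regular incentive with quadratic $\phi$ and constants $G,P_0,c>0$ with the following properties. For every population in $\mathcal P(G,1)$, the target is attained exactly by an incentive of norm at most $P_0$. Yet, if $P\ge P_0$ and $P^3\epsilon\le c$, any deterministic algorithm that returns $\lambda\in\mathcal K^*$ with $\|\lambda\|\le P$ and $\|\bar w(\lambda)\|\le\epsilon$ on all these populations needs*
$$c\,(P^3\epsilon)^{-(n-7)/8}$$
*queries in the worst case. This holds even if $M=2$, the queries have unrestricted norm, and they reveal the individual responses.*

*Proof.* See Appendices D and E. ∎

For $P=\epsilon^{-\alpha}$ with $0<\alpha<1/3$, the lower bound has order $\epsilon^{-(1-3\alpha)(n-7)/8}$. The exponent in part 1) therefore cannot be lowered over the class of regular incentives. Particular incentives in that class can be easier.

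## VII. Example: Dynamic Price Control for EV Charging

In the model of [1, Sec. VI], the EVs of one class share the box $\mathcal W=[0,w_{\max}]^n$ and face the incentive $\phi(w)=\Theta\,(w,\ w_{\max}\mathbf 1-w,\ w\odot w)$ with $\mathcal K=\mathbb R^{3n}_+$. Here $\Theta$ is the battery capacity and $\odot$ is the entrywise product. The margin used there is $\sqrt n\,\Delta y_0$, where $\Delta y_0$ is half the range of the initial states of charge.

By Thms. 2 and 3, the operator can solve (5) with any margin $\epsilon>0$ and run (10) until the error is at most $\epsilon$. Each EV may have its own convex degradation cost, finite on the box, and the class need not be split by state of charge.

That particular incentive contains all linear prices, so classical duality also applies to it. Duality does not apply directly to the progressive tariff
$$\Phi_\lambda(w)=\sum_{k=1}^n\bigl(\lambda_k^+e^{w_k}+\lambda_k^-e^{-w_k}\bigr),\qquad\lambda_k^\pm\ge0,$$
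whose space $\mathcal S$ contains no nonzero linear function. This tariff satisfies (6) and is regular on every ball. By Thm. 1, it attains every charging profile in the box when the costs are Lipschitz. By Thm. 5, for $n\ge2$ it fails for some populations with individual constraints.

## VIII. Conclusions

We showed that the error in the robust BiMPC of [1] can be removed under weaker hypotheses. For strongly convex costs on a common feasible set, separation characterizes exact control on the relative interior. We also gave solvers that observe only the average input, characterized exact control with individual constraints for $n\ge2$, and found a cube-root budget threshold for regular incentives.

Our complexity bounds count exact queries and do not include the cost of computing centroids. The lower bound is for deterministic algorithms. All results concern one MPC step, and we do not address recursive feasibility or closed-loop stability.

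## Appendix: Proofs

### A. Proof of Thm. 1 for Polyhedral Sets

Let $\hat w=0$ and $\mathcal W=\{w:\langle a_l,w\rangle\ge b_l\ \forall l\}$. Let $\nu$ be the sum of those $a_l$ with $b_l=0$. The face $\mathcal F=\{w\in\mathcal W:\langle\nu,w\rangle=0\}$ contains $0$ in its relative interior. Hoffman's bound [16] states that the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities. Hence, for some $c>0$,
$$\operatorname{dist}(w,\mathcal F)\le c\,\langle\nu,w\rangle\quad\forall w\in\mathcal W.\tag{12}$$

For large $t$, apply (9) to the costs $g^i+tE_\nu+\mathcal I_{\mathcal F}$ with $\delta=t^{-1/2}$. By (8), their constant $H_\delta$ is at most $O(1)+t\,o(\delta)$. We obtain $v_t$ with $\|v_t\|=o(t)$ and responses $w^i_t\in\mathcal F$ with $\operatorname{avg}_i w_t^i=0$.

Let $\lambda_t=t\Lambda(\nu)+\Lambda(v_t)$. Since $\Phi_{\Lambda(\nu)}=E_\nu$ on $\mathcal F$, the point $w^i_t$ minimizes $g^i+\Phi_{\lambda_t}$ over $\mathcal F$. It remains to show that it also does so over $\mathcal W$.

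Comparing $w_t^i$ with $0$, using (8), and averaging gives
$$\operatorname{avg}_i\bigl(g^i(w^i_t)+tE_\nu(w^i_t)\bigr)\le\operatorname{avg}_i g^i(0).$$
So the points $w_t^i$ are bounded and $E_\nu(w^i_t)\to0$ as $t\to\infty$. Each cluster point minimizes the nonnegative function $E_\nu$ over $\mathbb R^n$. Hence $\nabla E_\nu(w^i_t)\to0$, and $\nabla\Phi_{\lambda_t}(w_t^i)=t\nu+o(t)$.

For large $t$, the function $g^i+\Phi_{\lambda_t}-t\langle\nu,\cdot\rangle$ is therefore $(t/c)$-Lipschitz on the part of $\mathcal W$ inside a small ball centered at $w^i_t$. Let $w$ be a point of this part. Its projection $p$ onto $\mathcal F$ lies in the same ball, and by (12),
$$(g^i+\Phi_{\lambda_t})(w)-(g^i+\Phi_{\lambda_t})(p)\ge t\langle\nu,w\rangle-(t/c)\|w-p\|\ge0.$$
Thus $w^i_t$ is a local, hence global, minimizer over $\mathcal W$, and $\bar w(\lambda_t)=0$. ∎

### B. Proof of Thm. 4

Take $\hat w=0$, and add constants to the costs so that $\min g^i=0$. Let $\tilde w^i(v)$ minimize $g^i+\rho\Psi+\langle v,\cdot\rangle$, and put $A(v)=\tau v-\operatorname{avg}_i\tilde w^i(v)$. By (2), $-\tilde w^i$ is monotone and $(1/m)$-Lipschitz. Since $\tau=\epsilon^2/(64\bar H)$, the map $A$ is $\tau$-strongly monotone and has Lipschitz constant $\tau+1/m=\kappa\tau$.

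Comparison with $w=0$ gives
$$g^i(\tilde w^i)+\rho\Psi(\tilde w^i)+\langle v,\tilde w^i\rangle\le g^i(0).\tag{13}$$
Hence $\langle A(v),v\rangle\ge\tau R^2-\bar H=0$ for $\|v\|=R$.

We now verify (11). Let $z^i$ minimize $g^i$. Applying (1) at $\tilde w^i$ and then at $0$,
$$-g^i(\tilde w^i)-\langle v,\tilde w^i\rangle\le\frac{\|v\|^2}{2m}-\langle v,z^i\rangle\le\frac{\|v\|^2}m+\frac m2\|z^i\|^2\le\frac{\|v\|^2}m+g^i(0).$$
With (13), this gives $\rho\Psi(\tilde w^i)\le2g^i(0)+\|v\|^2/m$.

The true response $w^i=w^i(\mu+\Lambda(v))$ minimizes the objective of $\tilde w^i$ plus $E_v$. Adding (1) for the two objectives gives
$$m\|w^i-\tilde w^i\|^2\le E_v(\tilde w^i)-E_v(w^i)\le\|v\|\Psi(\tilde w^i).$$
By Jensen's inequality, for $\|v\|\le2R$,
$$\|F(v)-\operatorname{avg}_i\tilde w^i(v)\|^2\le\frac{2R(2\bar H+4R^2/m)}{m\rho}=\frac{\epsilon^2}{64\kappa^4}.$$
This is (11), and Lem. 2 applies. ∎

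### C. Proof of Thm. 5

Since $\mathcal S$ is finite-dimensional, convergence in $\mathcal S$ implies locally uniform convergence of gradients.

*2) implies 1).* The function
$$\bar g(w)=\inf\{\operatorname{avg}_i(g^i(z^i)-\min g^i):\operatorname{avg}_i z^i=w\}$$
is convex and nonnegative, with domain $\operatorname{avg}_i\operatorname{dom}g^i$. Let $V$ be the subspace parallel to the affine hull of this domain, and let $\hat w$ be in its relative interior. For some $\delta>0$, the function $\bar g$ is bounded by a constant $H'$ on $\hat w+(V\cap\mathbb B_\delta)$.

Let $\tilde w^i(v)$ minimize $g^i+\langle v,\cdot\rangle$. For $v\in V\setminus\{0\}$, comparison with decompositions of $\hat w-\delta v/\|v\|$ gives
$$\langle v,\operatorname{avg}_i\tilde w^i(v)-\hat w\rangle\le H'-\delta\|v\|.$$
Fix $R>H'/\delta$. Choose $\mu^\pm_{j,k}\in\mathcal K^*$ whose incentives converge, up to constants, to $\pm w_j$ as $k\to\infty$. Define $\Lambda_k$ from them as in (7).

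The sets $\tilde w^i(\mathbb B_R)$ are bounded, so (2) shows that $w^i(\Lambda_k(v))\to\tilde w^i(v)$ uniformly on $\mathbb B_R$. For large $k$, the map $v\mapsto\hat w-\bar w(\Lambda_k(v))$ therefore satisfies Prop. 1 on $V\cap\mathbb B_R$, and it has a zero.

*1) implies 2).* Fix a unit vector $v$ and a dense sequence $z^1,z^2,\dots$ in $\mathbb R^n$. For $M\ge2$, consider
$$g^i(w)=\tfrac m2\|w-z^i-v\|^2+\mathcal I_{\mathbb B_1}(w-z^i-v),\qquad i\le M.$$
The target $\operatorname{avg}_i z^i+v/M^2$ is interior, so some $\lambda_M$ attains it. Write the responses as $w^i=z^i+v-e^i$. Then $\|e^i\|\le1$ and $\operatorname{avg}_i e^i=(1-M^{-2})v$. Hence $\operatorname{avg}_i\|e^i-v\|^2\le2/M^2$, and so $\|e^i-v\|^2\le2/M$ for each $i$.

Optimality gives $\nabla\Phi_{\lambda_M}(w^i)=t^ie^i$ with $t^i\ge m$. In particular, $\Phi_{\lambda_M}$ is not constant. Scale $\Phi_{\lambda_M}-\Phi_{\lambda_M}(0)$ to unit norm in $\mathcal S$ and pass to a convergent subsequence. The limit is a nonzero element of $\mathcal C$. Its gradient is a nonnegative multiple of $v$ at each $z^i$, and hence everywhere. So it has the form $h_v(\langle v,\cdot\rangle)$, where $h_v$ is convex, nondecreasing, and nonconstant.

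We finish with the standard differencing argument for ridge functions (see [17]). As $n\ge2$, any nonempty open subset of the unit sphere contains pairwise nonparallel vectors $v_0,\dots,v_r$. Since $\dim\mathcal S\le r$, there is a relation $\sum_jc_jh_{v_j}(\langle v_j,\cdot\rangle)=0$ with, say, $c_0\ne0$.

For $j\ge1$, choose $d_j\perp v_j$ with $\langle d_j,v_0\rangle=1$. Taking finite differences along $td_1,\dots,td_r$ removes every term with $j\ge1$. So all $r$-th differences of the continuous function $h_{v_0}$ vanish, and it is a polynomial. Its derivative is nonnegative and nondecreasing, hence bounded at $-\infty$, hence constant. Thus $\langle v_0,\cdot\rangle\in\mathcal C$. Such directions $v_0$ are dense in the sphere, and $\mathcal C$ is a closed cone, which proves 2). ∎

### D. Proof of Thm. 6, Part 1)

Take $\hat w=0$. Choose $\lambda\in\mathcal K^*$ with $\Phi_\lambda$ being $1$-strongly convex on $\mathbb B_\delta$, and put $\mu^1=\lambda+\Lambda(-\nabla\Phi_\lambda(0))$. Then $\Psi_1:=\Phi_{\mu^1}$ is $1$-strongly convex on $\mathbb B_\delta$, with zero value and gradient at $0$. Also, $\nabla E_v(w)=(D\phi(w)-D\phi(0))^\top\Lambda(v)$. So there is $L\ge1$ such that, on $\mathbb B_\delta$,
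$$\Psi_1(w)+\Psi(w)\le\tfrac L2\|w\|^2,\qquad\|\nabla E_v(w)-\nabla E_{v'}(w)\|\le L\|w\|\|v-v'\|.$$
Set
$$R=(2+\sqrt L)G,\qquad S=G+2R,\qquad\rho=\Bigl(\frac{L^2S^2}{2\tau}\Bigr)^{1/3},\qquad\mu=\rho\mu^1.$$
Then $\rho$ is a constant multiple of $\epsilon^{-1/3}$, and all queries have norm $O(\epsilon^{-1/3})$. For small $\epsilon$, we have $\rho>\max\{R,S/\delta\}$. We check Lem. 2 for $A(v)=\tau v-F(v)$, for which (11) is trivial.

*Location of the responses.* Let $\|v\|\le2R$, and let $w$ minimize $h=g^i+\rho\Psi_1+\langle v,\cdot\rangle+E_v$ over $\mathbb B_\delta$. We have $h(w)\ge h(0)-S\|w\|+\frac\rho2\|w\|^2$, and (1) gives $h(0)\ge h(w)+\frac\rho2\|w\|^2$. So $\|w\|\le S/\rho<\delta$, and $w$ is the unrestricted response.

*Monotonicity.* Let $w,w'$ be the responses of LoMPC $i$ for $v,v'\in\mathbb B_{2R}$. By (2), applied on $\mathbb B_\delta$ with modulus $\rho$,
$$\rho\|w-w'\|^2\le-\langle v-v',w-w'\rangle+\frac{LS}\rho\|v-v'\|\|w-w'\|.$$
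This yields
$$\langle v-v',w-w'\rangle\le\frac{L^2S^2}{4\rho^3}\|v-v'\|^2=\frac\tau2\|v-v'\|^2,\qquad \|w-w'\|\le\frac{1+LS/\rho}{\rho}\|v-v'\|.$$
Thus $A$ is $(\tau/2)$-strongly monotone. For small $\epsilon$ it is $1$-Lipschitz, so we may take $\kappa=1/\tau=8R/\epsilon$.

*Boundary condition.* Let $\|v\|=R$ and $z=-v/(L\rho)\in\mathbb B_\delta$. Since $E_v\le\rho\Psi$,
$$g^i(0)-\frac{G^2}{2\rho}+\langle v,w\rangle\le h(w)\le h(z)\le g^i(0)+\frac{2GR-R^2}{2L\rho}.$$
As $R(R-2G)\ge LG^2$, we get $\langle v,w\rangle\le0$. Hence $\langle A(v),v\rangle\ge0$. Lem. 2 now bounds the number of queries by $1+6n\ln(8\sqrt2R/\epsilon)$. ∎

### E. Proof of Thm. 6, Part 2)

Write $n=2d+1$ and $w=(x,y,s)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. All implied constants depend only on $d$.

*1) The incentive.* Let $\mathcal K^*=\{(\rho,\rho',a,b,\sigma):\rho\ge\|b\|,\ \rho'\ge0\}$, let $\mathcal K$ be its dual, and let
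$$\Phi_\lambda(w)=\tfrac\rho2(\|x\|^2+s^2)+\tfrac{\rho'}2\|y\|^2-\langle a,x\rangle-\langle b,y+sx\rangle-\sigma s.$$
This function is convex because $\rho\ge\|b\|$. To prescribe its gradient at a point, set $\rho'=0$, choose $b$ to match the $y$-component, set $\rho=\|b\|$, and then choose $a$ and $\sigma$. So (6) holds. The choice $\rho=\rho'=1$, $b=0$ is strongly convex, so the incentive is regular.

Put $G=3+3\sqrt d$. For populations in $\mathcal P(G,1)$ and $\delta<1$, we have $H_\delta\le G+G^2/2$. So (9) gives a uniform bound $P_0$ on an exact incentive. We enlarge it so that $P_0\ge2+4\sqrt d$.

*2) The populations.* Set
$$h=(P^3\epsilon)^{1/4},\qquad\eta=1/P,\qquad\omega=h^2/P^3,\qquad\text{so that}\quad\epsilon/\omega=P\omega/\eta^2=h^2.$$
By choosing $c$ small, we may assume that $h$ is as small as needed.

Let $\Gamma$ be as in Prop. 2, extended to $\mathbb R^d$ by projection onto the cube. Fix a smooth $\chi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. Define
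$$\psi(p)=\sum_{k\in\mathbb Z^d}\chi(p/h-k)\bigl(hk-\Gamma(hk)\bigr).$$
The coefficients that contribute at $p$ equal $p-\Gamma(p)+O(h)$, and the derivatives of the weights sum to zero. Hence
$$\psi(p)=p-\Gamma(p)+O(h),\qquad D\psi=O(1),\qquad D^2\psi=O(1/h).$$
On any ball of radius $2h$, the map $\psi$ is determined by $O(1)$ values of $\Gamma$.

On $Q=[-2,2]^d\times[-1,1]^d$, define
$$J_0^\pm(p,q)=\tfrac12\|p\mp q/2\|^2+\tfrac18\|q\|^2,\qquad J_1(p,q)=\beta h\langle q,\psi(p)\rangle.$$
The functions $J_0^\pm$ are $(1/6)$-strongly convex. Fix $\beta>0$, depending only on $d$, such that $\|\nabla^2J_1\|\le1/12$ on $Q$. Then $J^+=J_0^++J_1$ and $J^-=J_0^-$ are strongly convex on $Q$. The two LoMPC costs are
$$g^\pm(w)=\tfrac12\|w\|^2+2|s\mp\eta|+\max_{(p,q)\in Q}\bigl\{\eta\langle p,x\rangle+\langle q,y\rangle-\omega J^\pm(p,q)\bigr\}.$$
They are finite everywhere, $1$-strongly convex, and $G$-Lipschitz on $\mathbb B_1$.

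*3) A valid output gives a fixed point.* Let $\|\lambda\|\le P$, and suppose that the responses satisfy $\|w^++w^-\|\le2\epsilon$. Let $(p^\pm,q^\pm)$ be the inner maximizers at $w^\pm$. Write $\Delta x=x^+-x^-$, and similarly for the other variables. The optimality conditions give
$$(1+\rho)\Delta x+\eta\Delta p=\Delta s\,b,\tag{14}$$
$$(1+\rho')y^\pm+q^\pm=b,\tag{15}$$
$$(1+\rho)\Delta s+2\Delta t=\langle b,\Delta x\rangle,\tag{16}$$
$$(\eta x^\pm,y^\pm)/\omega=\nabla J^\pm(p^\pm,q^\pm)+(\nu^\pm,\pi^\pm).\tag{17}$$
Here $t^\pm$ is a subgradient of $|\cdot|$ at $\alpha^\pm:=s^\pm\mp\eta$, and $(\nu^\pm,\pi^\pm)$ is an outward normal to $Q$ at $(p^\pm,q^\pm)$. Note that $\nabla J^\pm=O(1)$ on $Q$.

*The variable $s$.* Eliminate $\Delta x$ from (16) using (14), and put $\gamma=1+\rho-\|b\|^2/(1+\rho)\in[0,1+P]$. Since $\Delta s=2\eta+\Delta\alpha$,
$$|2\Delta t+\gamma\Delta\alpha|=\Bigl|2\gamma\eta+\frac{\eta\langle b,\Delta p\rangle}{1+\rho}\Bigr|\le2\eta(1+P)+4\sqrt d\,\eta\le3.$$
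If $\alpha^+\alpha^-<0$, the left side would be at least $4$. So $|\Delta\alpha|\le|\alpha^++\alpha^-|\le2\epsilon$, and $\Delta s/\eta=2+O(h^2)$.

*The variable $y$.* Suppose that $\pi_j^+>0>\pi_j^-$. Then $\Delta q_j=2$, and (15) and (17) give $0=(1+\rho')\Delta y_j+2\ge2-O(h^2)$, which is false. The reversed signs are excluded in the same way. So $\pi_j^+\pi_j^-\ge0$ for all $j$.

Adding the two equations (17) gives $\pi^++\pi^-=O(1)$. Hence $\pi^\pm=O(1)$ and $y^\pm=O(\omega)$. By (15),
$$q^\pm=b+O(h^2).\tag{18}$$

*The variable $x$.* Put $\vartheta=(1+\rho)\omega/\eta^2\le2h^2$. Dividing (14) by $\eta$ and using (17) and (18) gives the first relation below. Adding the two equations (17) gives the second:
$$\vartheta\Delta\nu+\Delta p=2q^++O(h^2),\qquad p^++p^-+\nu^++\nu^-=O(h).\tag{19}$$
If $\nu_j^+\nu_j^-<0$, then $|\vartheta\Delta\nu_j+\Delta p_j|\ge4$, contradicting the first relation.

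Suppose instead that $\nu_j^\pm\ge0$ and that one of them is positive. Then one of $p_j^\pm$ equals $2$, so $p_j^++p_j^-\ge0$. The second relation forces $\nu_j^\pm=O(h)$ and $|\Delta p_j|\ge4-O(h)$, again contradicting the first. The case $\nu_j^\pm\le0$ is symmetric. Thus $\nu^\pm=0$, and (19) gives
$$\Delta p=2q^++O(h^2),\qquad p^+=q^++O(h).\tag{20}$$

*The fixed point.* We have $\nabla_qJ_0^\pm(p,q)=(q\mp p)/2$. By (18) and (20), these two gradients sum to $O(h^2)$ at the maximizers. Adding the $y$-components of (17) therefore gives $\beta h\psi(p^+)+\pi^++\pi^-=O(h^2)$. Hence
$$q^+-\Gamma(q^+)+\frac{\pi^++\pi^-}{\beta h}=O(h).$$
If $(\pi^++\pi^-)_j>0$, then one of $q_j^\pm$ equals $1$, so $q_j^+\ge1-O(h^2)$ by (18). Since $\Gamma_j\le1$, we get $-O(h^2)\le q_j^+-\Gamma_j(q^+)\le O(h)$. The negative case is symmetric, and the zero case is immediate.

So $q^+-\Gamma(q^+)=O(h)$. By (18), the projection of $b$ onto $[-1,1]^d$ is also an $O(h)$-approximate fixed point, and it can be read off from $\lambda$.

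*4) Simulating a query.* Fix any $\lambda\in\mathcal K^*$. The response $w^-$ does not depend on $\Gamma$. For $z=(p,q)$, let $w(z)$ and $U(z)$ be the minimizer and minimum value of
$$\tfrac12\|w\|^2+2|s-\eta|+\Phi_\lambda(w)+\eta\langle p,x\rangle+\langle q,y\rangle.$$
Neither depends on $\Gamma$. The function $U$ is concave, with gradient $(\eta x(z),y(z))$. Let $z^*$ minimize $J^+-U/\omega$ over $Q$. Its optimality condition says that $z^*$ is the inner maximizer at $w(z^*)$. Hence $w^+=w(z^*)$.

The point $z^*$ is the fixed point of
$$\Xi(z)=\operatorname*{argmin}_{z'\in Q}\bigl\{J_0^+(z')-U(z')/\omega+\langle\nabla J_1(z),z'\rangle\bigr\}.$$
By (2), $\Xi$ is a contraction with factor $1/2$. Each evaluation of $\Xi$ uses $O(1)$ values of $\Gamma$. After $O(\log(1/h))$ iterations, we have a point $z$ within distance $h$ of $z^*$. Another $O(1)$ values of $\Gamma$ determine $\Xi$ on $Q\cap(z+\mathbb B_h)$, and so they determine its unique fixed point exactly. Thus $O(\log(1/h))$ evaluations of $\Gamma$ answer any query exactly.

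*5) Counting.* An algorithm making $k$ queries yields an $O(h)$-approximate fixed point from $O(k\log(1/h))$ evaluations of $\Gamma$. By Prop. 2, $k=\Omega\bigl(h^{-(d-2)}/\log(1/h)\bigr)$. After decreasing $c$ if necessary,
$$k\ge c\,h^{-(d-3)}=c\,(P^3\epsilon)^{-(n-7)/8}.\qquad∎$$
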